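\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.25in]{geometry}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Sh}{\widehat S}
\newcommand{\rl}{\underline r}
\newcommand{\ru}{\overline r}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Four Phase Transitions\\ in Categorical Variable Screenings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genome-wide association studies lead to the problem of locating a few non-central variables among many chi-square statistics. Gao (2019) found four phase transitions in this problem, one for each way of pairing a measure of false discovery with a measure of missed detection. We prove all four at once, for unequal signal sizes and for all the procedures he considered. The proof rests on two elementary inequalities for a Gaussian vector, one union bound, and a count of errors at a single fixed threshold. It uses no extreme value theory and no empirical process theory, and it does not assume the error guarantees of the procedures. The same argument covers one-sided Gaussian alternatives and degrees of freedom of order $o(\log p)$ in dimension $p$. A small change extends it to locally dependent statistics.
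\end{abstract}

\section{Introduction}
\label{sec:intro}

A genome-wide association study (GWAS) compares cases with controls at each of $p$ genetic markers. Every marker yields a contingency table, and every table yields an approximately chi-square test statistic. Gao \cite{gao} idealized this situation by taking independent observations
\begin{equation}\label{eq:chisq}
x(i)\sim\chi^2_\nu(\lambda(i)),\qquad i=1,\dots,p,
\end{equation}
with $\nu$ degrees of freedom and non-centrality parameters $\lambda(i)\ge0$. The markers associated with the trait form the small set $S=\{i:\lambda(i)\ne0\}$. His main results, Theorems 3.1--3.4 of \cite{gao}, determine how large the non-zero $\lambda(i)$ must be for thresholding to recover $S$, in four different senses. The purpose of this paper is to give these results one short and self-contained proof.

\subsection{Relationship with the additive error model}

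Much of the theory of support recovery concerns the model
\begin{equation}\label{eq:gauss}
x(i)=\mu(i)+\epsilon(i),\qquad i=1,\dots,p,
\end{equation}
with independent standard normal errors \cite{ac,gs,acr}. Model \eqref{eq:chisq} is very close to it, because the square root of a chi-square variable is the length of a shifted Gaussian vector. We work with this length throughout. The two models are then separated only by the triangle inequality, and no formula for a chi-square density or quantile is needed.

\subsection{Symmetric and asymmetric risks}

One may forbid all false discoveries, or only ask that their proportion be small. The same choice is available for missed signals. Genetic studies are usually strict about the first kind of error and lenient about the second, which led Gao to study all four combinations. We treat the two choices separately. The first fixes a number $a$, the second fixes a number $b$, and the boundary is always $(a+b)^2$.

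\subsection{Contributions}

The four boundaries are due to Gao; our contribution is the proof. The following table shows what takes the place of each tool used in \cite{gao}.

\begin{center}
\begin{tabular}{p{0.54\textwidth}p{0.36\textwidth}}
\toprule
Used in \cite{gao} & Used here\\
\midrule
Inglot's tail and quantile bounds; rapid variation and Gnedenko's theorem on maxima; stability of intermediate order statistics; stochastic monotonicity in $\lambda$
& Lemma \ref{lem:gauss}, with the inequalities of Markov and Chebyshev\\ \addlinespace
Eicker's theorem on standardized empirical processes; a coupling lemma for the Benjamini--Hochberg (BH) procedure
& Half of the signals exceed a fixed threshold\\ \addlinespace
The published error guarantees of five testing procedures
& One union bound (Lemma \ref{lem:null})\\ \addlinespace
Four sufficiency and four necessity arguments
& One of each\\
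\bottomrule
\end{tabular}
\end{center}

We also obtain two extensions at little cost. The degrees of freedom may grow with $p$, and the statistics may be locally dependent, which confirms a case of a conjecture in \cite[Section 7]{gao}.

Section \ref{sec:setup} fixes the definitions. Sections \ref{sec:chisq} and \ref{sec:gauss} state the results for the two models. Section \ref{sec:disc} credits the ideas we borrow and takes up dependence. The procedures are described in Appendix \ref{sec:proc}, and all proofs are in Appendix \ref{sec:proofs}.

\section{Risks, procedures, and the asymptotic regime}
\label{sec:setup}

The set-up is that of \cite{gao}. Indices in $S$ are called \emph{signals}, the others are called \emph{nulls}, and $s=|S|$.

\subsection{Statistical risks}

The false discoveries of an estimate $\Sh$ are measured by the family-wise error rate or the false discovery rate,
\[
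\mathrm{FWER}=\P[\Sh\not\subseteq S],\qquad
\mathrm{FDR}=\E\,\frac{|\Sh\setminus S|}{\max\{|\Sh|,1\}}.
\]
Its omissions are measured by the family-wise non-discovery rate or the false non-discovery rate,
\[
\mathrm{FWNR}=\P[S\not\subseteq\Sh],\qquad
\mathrm{FNR}=\E\,\frac{|S\setminus\Sh|}{s}.
\]
A \emph{risk} is the sum of one quantity from each display. Each quantity is the expectation of an indicator or of a proportion, which we call the corresponding \emph{loss}.

\subsection{Thresholding procedures}

\begin{definition}
A \emph{thresholding procedure} returns $\Sh=\{i:x(i)\ge\tau\}$ for some random $\tau\in[-\infty,\infty]$.
\end{definition}

The threshold may depend on the data in any measurable way. Our lower bounds also allow it to depend on $S$. The procedures of Bonferroni, \v Sid\'ak, Holm and Hochberg will be called the \emph{family-wise procedures}. They and the BH procedure are thresholding procedures, each with a nominal level $\alpha$.

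\subsection{Asymptotic success and failure}

All limits are taken as $p\to\infty$. For constants $\beta\in(0,1)$ and $0<\rl\le\ru\le\infty$, we assume
\begin{equation}\label{eq:regime}
s=\lfloor p^{1-\beta}\rfloor,\qquad
2\rl\log p\le\lambda(i)\le2\ru\log p\quad\text{for } i\in S.
\end{equation}

\begin{definition}
A sequence of procedures \emph{succeeds} for a given risk if that risk tends to $0$. It \emph{fails} if the limit inferior of the risk is at least $1$.
\end{definition}

\begin{definition}
Levels $\alpha=\alpha_p$ \emph{vanish slowly} if $\alpha\to0$ and $\alpha p^{\delta}\to\infty$ for every $\delta>0$.
\end{definition}

\section{Phase transitions in the chi-square model}
\label{sec:chisq}

Put $a=1$ if the risk contains FWER, and $a=\sqrt\beta$ if it contains FDR. Put $b=\sqrt{1-\beta}$ if it contains FWNR, and $b=0$ if it contains FNR.

\begin{center}
\begin{tabular}{llcc}
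\toprule
Recovery problem & Risk & $(a+b)^2$ & Theorem in \cite{gao}\\
\midrule
exact & FWER + FWNR & $(1+\sqrt{1-\beta})^2$ & 3.1\\
exact-approximate & FWER + FNR & $1$ & 3.2\\
approximate & FDR + FNR & $\beta$ & 3.3\\
approximate-exact & FDR + FWNR & $(\sqrt\beta+\sqrt{1-\beta})^2$ & 3.4\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:chisq} and \eqref{eq:regime}, where the positive integer $\nu$ is fixed or, more generally, $\nu=o(\log p)$. Choose any of the four risks.
\begin{enumerate}
\item[(i)] Suppose that $\rl>(a+b)^2$ and that the levels vanish slowly. If the risk contains FWER, all four family-wise procedures succeed. If it contains FDR, the BH procedure succeeds.
\item[(ii)] Suppose that $\ru<(a+b)^2$. Then every sequence of thresholding procedures fails. In the exact problem, moreover, $\P[\Sh=S]\to0$.
\end{enumerate}
\end{theorem}

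For fixed $\nu$, this is the full content of Gao's four theorems. The proof occupies Appendices \ref{sec:aux} and \ref{sec:mainproof}.

\begin{remark}
Here is an informal reading of the boundary. On the scale $\sqrt{x(i)/(2\log p)}$, nulls lie near $0$, signals of size $2r\log p$ lie near $\sqrt r$, and a displacement by $u$ has probability about $p^{-u^2}$. The number of false discoveries must be negligible compared with $p^{1-a^2}$, which is $1$ or about $s$. So the threshold must exceed $a$. The number of missed signals must be negligible compared with $sp^{-b^2}$, which is about $1$ or $s$. So the threshold must be below $\sqrt r-b$. There is room for it when $\sqrt r>a+b$.
\end{remark}

\section{Phase transitions in the Gaussian additive error model}
\label{sec:gauss}

For one-sided alternatives in \eqref{eq:gauss}, the procedures are applied to the upper-tail normal p-values.

\begin{theorem}\label{thm:gauss}
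Assume \eqref{eq:gauss} with all $\mu(i)\ge0$, and let $\lambda(i)=\mu(i)^2$ satisfy \eqref{eq:regime}. Then both conclusions of Theorem \ref{thm:main} hold for each of the four risks.
\end{theorem}

See Appendix \ref{sec:gaussproof} for the proof. The two asymmetric cases are Theorems 5.1 and 5.2 of \cite{gao}. For the approximate and exact cases, see Arias-Castro and Chen \cite{ac} and Gao and Stoev \cite{gs}, respectively.

\section{Discussions}
\label{sec:disc}

The closest earlier work is \cite{gao} itself; the monograph \cite{book} gives a longer account of the subject. More precise results are known for the risk FDR + FNR. Rabinovich, Ramdas, Jordan and Wainwright \cite{rrjw} found its rate of decay in generalized Gaussian models. Abraham, Castillo and Roquain \cite{acr} described the transition window, with lower bounds valid for all procedures. Butucea, Mammen, Ndaoud and Tsybakov \cite{bmnt} allow growing degrees of freedom, and locate the thresholds for exact and almost full recovery up to constant factors. We neither use nor reprove these refinements.

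\medskip

The individual ingredients of our proof have precedents. Comparison of a random threshold with a fixed one is used in \cite{ac,rrjw,gao}. The bound $V/(V+s)$ in our necessity argument, and the pathwise minimum of two losses, come from Gao's treatment of approximate recovery. A sum of two square roots appears in the lower bounds on FDR and FNR of Rabinovich, Jordan and Wainwright \cite[Corollary 1]{rjw}. In signal detection, the principle that tail exponents determine the phase diagram is familiar from Donoho and Jin \cite{dj} and Kipnis \cite{kipnis}.

Lemma \ref{lem:gauss} combines Chernoff's bound with the classical Cameron--Martin lower bound for a shifted ball. In Lemma \ref{lem:null}, the bound on the false discovery proportion through the ordered null p-values is the one in Su \cite[Section 2.1]{su}. The probability of the event used there is known exactly \cite{simes}, but a union bound is enough for us.

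The savings come from three observations. First, the shifted-ball bound is uniform in the centre of the ball, so it handles nulls, signals, unequal signal sizes and the dimension $\nu$ together. Second, the signals alone push the BH threshold low enough, so the nulls play no part in the analysis of its power. Third, a single event controls the false discoveries of all five procedures.

\medskip

Linkage disequilibrium makes neighbouring markers dependent, and Gao conjectured that his boundaries survive mild dependence. For exact recovery in additive models, much stronger dependence is allowed in \cite{gs}. For the FDR of the BH procedure under local dependence, see \cite{ls,nf}. Our proof uses independence only twice, and this gives the following result, proved in Appendix \ref{sec:depproof}.

\begin{corollary}\label{cor:dep}
Theorems \ref{thm:main} and \ref{thm:gauss} remain true, with the same marginal laws, if independence is weakened as follows. There is a constant $D$ such that, for each $i$, the variables $x(i)$ and $x(j)$ are independent for all but at most $D$ indices $j$, counting $j=i$.
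\end{corollary}

\appendix

\section{A review of the five procedures}
\label{sec:proc}

Let $\overline F$ be the null survival function and let $q(i)=\overline F(x(i))$. These p-values are uniform on $(0,1)$ for the nulls. Order all of them as $q_{(1)}\le\dots\le q_{(p)}$. Each procedure selects the indices of the $R$ smallest, and determines $R$ from critical values $c_1\le\dots\le c_p$.

\begin{center}
\begin{tabular}{ll}
\toprule
Procedure & $c_k$\\
\midrule
Bonferroni & $\alpha/p$\\
\v Sid\'ak \cite{sidak} & $1-(1-\alpha)^{1/p}$\\
Holm \cite{holm} and Hochberg \cite{hochberg} & $\alpha/(p-k+1)$\\
Benjamini--Hochberg \cite{bh} & $\alpha k/p$\\
\bottomrule
\end{tabular}
\end{center}

For Holm's procedure, $R$ is the largest $k$ such that $q_{(j)}\le c_j$ for all $j\le k$. For the others, it is the largest $k$ such that $q_{(k)}\le c_k$. If there is no such $k$, then $R=0$. In every case, selected p-values are at most $c_R$, and unselected p-values exceed $c_{R+1}$.

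For $\alpha\le1/2$, the four family-wise procedures satisfy
\begin{equation}\label{eq:crit}
\frac{\alpha}{p}\le c_k\le\frac{2\alpha}{p-k+1}.
\end{equation}
In \v Sid\'ak's case this follows from $\alpha/p\le1-(1-\alpha)^{1/p}\le-\log(1-\alpha)/p\le2\alpha/p$. We record two consequences.
\begin{enumerate}
\item[(F)] A family-wise procedure selects every index with $q(i)\le\alpha/p$.
\item[(B)] If $k$ indices all have $q(i)\le\alpha k/p$, then the BH procedure has $R\ge k$, and hence selects all of them.
\end{enumerate}

\section{Proofs}
\label{sec:proofs}

Rescale the observations and the signal sizes by
\[
y(i)=\sqrt{\frac{x(i)}{2\log p}},\qquad m(i)=\sqrt{\frac{\lambda(i)}{2\log p}}.
\]
Thus $m(i)=0$ for nulls, and $\sqrt{\rl}\le m(i)\le\sqrt{\ru}$ for signals. Note that $s\sim p^{1-\beta}=o(p)$.

\subsection{Two auxiliary facts}
\label{sec:aux}

\begin{lemma}[One observation]\label{lem:gauss}
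Fix $u>0$. Uniformly in $i$, in $m(i)\ge0$ and in $v\ge0$,
\begin{align}
\P\big[|y(i)-m(i)|\ge u\big]&\le p^{-u^2+o(1)},\label{eq:upper}\\
\P\big[|y(i)-v|<u\big]&\ge(1-o(1))\,p^{-(v-m(i))^2}.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Let $W$ be a standard normal vector in $\R^\nu$ divided by $\sqrt{2\log p}$. Its density $f(w)$ is proportional to $p^{-\|w\|^2}$. We may take $y(i)=\|m(i)\mathbf e+W\|$, where $\mathbf e$ is a unit vector.

The triangle inequality gives $|y(i)-m(i)|\le\|W\|$. For fixed $\theta\in(0,1)$, Markov's inequality and $\nu=o(\log p)$ give
\[
\P[\|W\|\ge u]\le p^{-\theta u^2}\,\E\,p^{\theta\|W\|^2}
=p^{-\theta u^2}(1-\theta)^{-\nu/2}=p^{-\theta u^2+o(1)}.
\]
Since $\theta$ can be arbitrarily close to $1$, this proves \eqref{eq:upper}. It also shows that $\P[\|W\|<u]\to1$.

Next put $h=(v-m(i))\mathbf e$. The triangle inequality gives $|y(i)-v|\le\|W-h\|$. By the inequality of arithmetic and geometric means and the parallelogram law,
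\[
\tfrac12\big(f(h+w)+f(h-w)\big)\ge\sqrt{f(h+w)f(h-w)}=p^{-\|h\|^2}f(w).
\]
Integrating over $\|w\|<u$ yields $\P[\|W-h\|<u]\ge p^{-\|h\|^2}\,\P[\|W\|<u]$, which proves \eqref{eq:lower}.
\end{proof}

\begin{lemma}[False discoveries]\label{lem:null}
If $\alpha\to0$, then $\mathrm{FDR}\to0$ for the BH procedure, and $\mathrm{FWER}\to0$ for each family-wise procedure.
\end{lemma}

\begin{proof}
Let $U_1\le\dots\le U_{p-s}$ be the ordered null p-values, and let $G$ be the event that $U_j>j\sqrt\alpha/p$ for all $j$. A union bound over sets of $j$ nulls gives
\begin{equation}\label{eq:G}
\P[G^c]\le\sum_{j\ge1}\binom pj\Big(\frac{j\sqrt\alpha}{p}\Big)^j
\le\sum_{j\ge1}(e\sqrt\alpha)^j\to0.
\end{equation}
Suppose that $G$ occurs and that a procedure selects $R$ indices, of which $N\ge1$ are nulls. Then
\[
N\sqrt\alpha/p<U_N\le c_R.
\]
For the BH procedure this says $N/R<\sqrt\alpha$. Hence $\mathrm{FDR}\le\sqrt\alpha+\P[G^c]$. For a family-wise procedure, it combines with \eqref{eq:crit} to give
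\[
2\sqrt\alpha\,p>N(p-R+1)\ge p-R+N\ge p-s,
\]
which is impossible for large $p$. Hence $\mathrm{FWER}\le\P[G^c]$ for large $p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:mainproof}

In each direction we choose one constant $t>0$ and compare $\Sh$ with the set
\[
T=\{i:y(i)\ge t\}.
\]
This set makes $V=|T\setminus S|$ false discoveries and misses $M=|S\setminus T|$ signals.

\begin{proof}[Proof of the sufficient condition]
By Lemma \ref{lem:null}, only the non-discovery term of the risk needs attention. Choose $t$ with
\[
a<t<\sqrt{\rl}-b.
\]
A signal outside $T$ has $m(i)-y(i)>\sqrt{\rl}-t>b$. So \eqref{eq:upper} gives $\E M=o(sp^{-b^2})$. Consequently $\E M/s\to0$ in all cases, and $\P[M\ge1]\to0$ when $b=\sqrt{1-\beta}$. The non-discovery term of $T$ therefore vanishes, and it suffices to show that $\P[T\subseteq\Sh]\to1$.

By \eqref{eq:upper} applied to a null, the p-value of every index in $T$ is at most
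\[
p^{-t^2+o(1)}=o(\alpha p^{-a^2}),
\]
because $t>a$ and $\alpha$ vanishes slowly. If $a=1$, this bound is eventually below $\alpha/p$, and (F) gives $T\subseteq\Sh$. If $a=\sqrt\beta$, it is eventually below $\alpha s/(2p)$, and (B) gives $T\subseteq\Sh$ whenever $|T|\ge s/2$. Finally, $\P[|T|<s/2]\le\P[M>s/2]\le2\E M/s\to0$.
\end{proof}

\begin{proof}[Proof of the necessary condition]
Choose $t$ and $u>0$ with
\[
\max\{0,\sqrt{\ru}-b\}<t-u<t+u<a.
\]
A sum $X$ of independent indicators has $\var X\le\E X$. Hence, by Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\E X\to\infty\quad\Longrightarrow\quad X/\E X\to1\ \text{ in probability}.
\end{equation}

For each null, apply \eqref{eq:lower} with $v=t+u$. This gives $\E V\ge(1-o(1))\,p^{1-(t+u)^2}$. Since $t+u<a\le1$, \eqref{eq:cheb} shows that $V/p^{1-a^2}\to\infty$ in probability.

For each signal, apply \eqref{eq:lower} with $v=\min\{m(i),t-u\}$. This gives
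\[
\E M\ge(1-o(1))\,sp^{-d^2},\qquad\text{where } d=\max\{0,\sqrt{\ru}-(t-u)\}.
\]
If $b=0$, then $d=0$, and since $M\le s$ we get $M/s\to1$ in probability. If $b=\sqrt{1-\beta}$, then $d<b$, so $\E M\to\infty$, and \eqref{eq:cheb} gives $\P[M\ge1]\to1$.

We have shown that both of the variables
\[
\ell_1=\begin{cases}\mathbf 1\{V\ge1\}&\text{for FWER},\\ V/(V+s)&\text{for FDR},\end{cases}
\qquad
\ell_2=\begin{cases}\mathbf 1\{M\ge1\}&\text{for FWNR},\\ M/s&\text{for FNR}\end{cases}
\]
tend to $1$ in probability. Now take any thresholding procedure. For every outcome, either $\Sh\supseteq T$ or $\Sh\subseteq T$. In the first case, $\Sh$ contains at least $V$ nulls and at most $s$ signals, so its false discovery loss is at least $\ell_1$. In the second case, it misses at least $M$ signals, so its non-discovery loss is at least $\ell_2$. The risk is therefore at least $\E\min\{\ell_1,\ell_2\}$, which tends to $1$. Moreover, $\Sh=S$ forces $\min\{\ell_1,\ell_2\}=0$, so $\P[\Sh=S]\to0$.
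\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
\label{sec:gaussproof}

\begin{proof}
Put $y(i)=x(i)/\sqrt{2\log p}$. Then $y(i)$ has the law of $m(i)+W$, with $W$ as in Lemma \ref{lem:gauss} and $\nu=1$. The two triangle inequalities in the proof of that lemma become equalities, so the lemma holds. The rest of the argument uses only Lemma \ref{lem:gauss}, independence, the uniform law of the null p-values, and the fact that $y(i)$ is a strictly increasing function of $x(i)$. It applies unchanged.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dep}}
\label{sec:depproof}

\begin{proof}
Independence entered only in \eqref{eq:G} and \eqref{eq:cheb}. Let $X=\sum_i I_i$, where $I_i$ is an indicator determined by $x(i)$. Since $\mathrm{Cov}(I_i,I_j)\le\E I_i$, we have $\var X\le D\,\E X$. So \eqref{eq:cheb} still holds.

It remains to show that $\P[G^c]\to0$. For $k\ge0$, let $X_k$ count the null p-values not exceeding $2^{k+1}\sqrt\alpha/p$. If $U_j\le j\sqrt\alpha/p$ and $2^k\le j<2^{k+1}$, then $X_k\ge2^k$. On the other hand, $\E X_k\le2^{k+1}\sqrt\alpha\le2^{k-1}$ once $\alpha\le1/16$. Chebyshev's inequality gives
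\[
\P[G^c]\le\sum_{k\ge0}\P[X_k\ge2^k]
\le\sum_{k\ge0}\frac{D\,2^{k+1}\sqrt\alpha}{4^{k-1}}=16D\sqrt\alpha\to0.\qedhere
\]
\end{proof}

\end{document}
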